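# Column generation for min-cut clustering and cutting stock can take exponentially many iterations

Claude

*Autonomous unpublished manuscript*

We prove exponential lower bounds for standard column generation, in which every column is kept and the restricted master is reoptimized after each pricing step. For min-cut clustering with a free number of clusters, exact pricing and a start from single-node columns, bipartite instances with $N$ nodes and integer data of magnitude $O(N^2)$ need $2^{\Omega(N)}$ iterations, whichever optimal dual solutions are used. For cutting stock with binary encoded data, exact pricing and a start from one-length patterns, the number of iterations can be exponential in the number of piece lengths. For general set partitioning masters with $N$ rows, started from single-node columns, a bound of $2^{\Omega(\sqrt{N/\log\alpha})}$ holds even if each iteration may add any set of columns whose reduced costs are within a factor $\alpha\ge2$ of the best.

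*Key words:* Column generation, clustering, set partitioning, cutting stock, worst-case analysis.

## 1. Introduction and formulation

Let $G(V,E)$ be a graph with nonnegative node weights $w_v$ and nonnegative edge costs $c_e$, and let $b$ be a capacity. A *cluster* is a set $C\subseteq V$ of weight at most $b$. Its cost $c(C)$ is the total cost of the edges with both ends in $C$. The *min-cut clustering* problem (MCC) asks for a partition of $V$ into clusters of maximum total cost, or equivalently with minimum cost on the edges between clusters. We leave the number of clusters free, as in the compiler application of Johnson, Mehrotra and Nemhauser [9]. Their method is based on the linear program

$$\text{Max}\ \sum_C c(C)\lambda_C,\qquad \sum_{C\ni v}\lambda_C=1,\quad v\in V,\qquad \lambda\ge0. \tag{1}$$

For a vector $\pi$ indexed by $V$, write $\pi(C)=\sum_{v\in C}\pi_v$. The *reduced cost* of $C$ is $c(C)-\pi(C)$. In [9], (1) is solved by the following procedure, which we call CG.

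*Step 0.* Form a restricted master from the single-node clusters, or *singletons*.

*Step 1.* Solve the restricted master and take an optimal dual solution $\pi$.

*Step 2.* Find a cluster of maximum reduced cost. Stop if this maximum is not positive. Otherwise add each connected component of the cluster that has positive reduced cost, and return to Step 1.

An *iteration* is a pass through Steps 1 and 2 that adds a column. The scheme goes back to Dantzig and Wolfe [3] and to Gilmore and Gomory [6], and it is the inner loop of branch-and-price [2]. At most 153 columns were needed in the experiments of [9]. Slow convergence is nevertheless well known in practice [13], and Section 4.1 of [9] points to degenerate dual solutions as a source of wasted iterations. The ellipsoid method solves (1) with polynomially many pricing calls [8]. The question is whether the procedure that is actually used has such a guarantee.

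We give a negative answer in three settings.

* **Min-cut clustering.** There are instances with $22n+9$ nodes and integer data of magnitude $O(n^2)$ on which every run of CG makes at least $2^{n+1}-2$ iterations (Theorem 5). The pricing problem of these instances is solvable in linear time. Throughout the exponentially long part of the run the optimal dual solution is unique, so degeneracy is not the cause, and a central choice among optimal dual solutions [16] does not help. Stopping CG early gives no constant-factor guarantee (Corollary 6).

* **Approximate and multiple pricing.** For general set partitioning masters with $O(n^2\log\alpha)$ rows, started from the singletons, $2^n-1$ iterations can be necessary even when each iteration may add any set of columns whose reduced costs are within a factor $\alpha$ of the best (Theorem 7).

* **Cutting stock.** There are instances with $6n-1$ piece lengths and numbers of $O(n^2\log n)$ bits on which the Gilmore–Gomory method, started from the one-length patterns, makes at least $2^n-1$ iterations (Theorem 8). This holds when up to $2^n$ best patterns are added at a time. It also holds for the revised simplex form of the method, which keeps only a basis.

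To our knowledge, no superpolynomial lower bound was known for CG on a set partitioning or cutting stock master. The examples of Klee and Minty [11] for the simplex method, and of De Loera, Haddock and Rademacher [4] for Wolfe's nearest point method, use a small set of columns that leave and enter many times. They do not apply when columns are retained, since every iteration must then produce a new one.

In the dual space, CG is Kelley's cutting plane method [10]. An exponential example for that method, due to Nemirovski, is presented in [15, Section 3.3.2]. It uses a nonpolyhedral function and an unfavorable choice among the optimal solutions of the master. Zhang and Sandholm [18] give exponential examples for the double oracle method, which generates both rows and columns of a zero-sum game. Klein and Young [12] prove polynomial lower bounds for all Dantzig–Wolfe type algorithms in an oracle model.

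Our constructions borrow three ideas. Binary counters are a standard source of lower bounds for pivoting rules, see [5]. Systems with 0–1 coefficients can be exponentially ill-conditioned, see [1]. The cutting stock instance rests on Gomory's reduction of a knapsack problem modulo the length of its best piece [7].

Section 2 describes the counter. Section 3 builds it into set partitioning masters, and Section 4 into the cutting stock master. Section 5 discusses the scope of the results.

## 2. Counting in the dual

In each construction, the essential part of the restricted dual minimizes $\sum_i d_ix_i$ over $x\ge0$, where the $d_i$ decrease geometrically. Every generated inequality is then satisfied by raising its last variable. Raising an early variable relaxes the inequalities that held up the later ones, so these fall back and have to be raised again by new columns.

### 2.1. Triangular bases

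**Lemma 1.** *Let $A\ge0$, and suppose that $d_i>A(d_{i+1}+\dots+d_m)$ for $i=1,\dots,m$. For each $i$, let $g^i\in\mathbb R^m$ satisfy $g^i_i=1$, $0\le g^i_k\le A$ for $k<i$, and $g^i_k=0$ for $k>i$. Then $\sum_i\lambda_ig^i=d$ has a unique solution, and $0<\lambda_i\le d_i$ for all $i$.*

**Proof.** Row $i$ reads $\lambda_i=d_i-\sum_{k>i}g^k_i\lambda_k$. Use downward induction on $i$. □

We combine this lemma with complementary slackness. Suppose that $\lambda$ is feasible for a restricted master, that $\pi$ is feasible for its dual, and that every column with a positive value has reduced cost zero. Then both are optimal, and every optimal dual solution gives these columns reduced cost zero. If those equations determine $\pi$, the optimal dual solution is unique.

### 2.2. The counter

Let $[j]=\{1,\dots,j\}$. For distinct $S,T\subseteq[n]$, write $T\succ S$ if the smallest element of their symmetric difference lies in $T$. This is the order of binary numbers with element 1 as the leading digit. It runs from $[n]$ down to $\emptyset$. Put

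$$S_j=(S\cap[j-1])\cup\{j\}.$$

Note that $S_j\succ S$ if and only if $j\notin S$.

**Lemma 2.** *Let $f$ be a positive function on the nonempty subsets of $[n]$ with $\max f<2\min f$. Fix $S\subseteq[n]$, and define $x_1,\dots,x_n$ in turn by*

$$x_j=\max\Big\{0,\ \max\Big\{f(T)-2\sum_{i\in T\setminus\{j\}}x_i:\ T\succ S,\ \max T=j\Big\}\Big\}. \tag{2}$$

*Then $x_j=0$ for $j\in S$, and $x_j=f(S_j)$ for $j\notin S$.*

**Proof.** We use induction on $j$. Let $T\succ S$ have maximum $j$, and let $i$ be the smallest element in which $T$ and $S$ differ. Then $i\in T\setminus S$, so $i\le j$. If $i<j$, then $x_i\ge\min f$, and the term of $T$ in (2) is negative. If $i=j$, then $j\notin S$ and $T=S_j$. This term occurs whenever $j\notin S$. It equals $f(S_j)$, because $x$ vanishes on $S\cap[j-1]$. □

If pricing at this point $x$ selects the inequality of $S$, the procedure moves to the next set in the order. Our task is to make it do so at every nonempty $S$.

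## 3. Set partitioning masters

In this section a *set partitioning master* is a program (1) over any family of subsets of $V$ that includes the singletons at cost zero. The singletons belong to every restricted master, so all dual solutions are nonnegative.

### 3.1. Scaling the rows

All right hand sides in (1) equal 1, whereas Lemma 1 needs them to decrease geometrically. We construct a gadget that consumes all but $2^{-i-1}$ of the row of a given node $a_i$. We also show that the gadget is completed before any other column is generated.

Let $a_1,\dots,a_m$ be given nodes, together with any number of further *free* nodes. A column other than a singleton is called *outer* if it uses only these nodes.

For $s=1,\dots,m+1$, introduce three *inner* nodes $z_s,u_s,v_s$ and three sets

$$P_s=\{z_s,u_s,z_{s+1}\},\qquad P'_s=\{z_s,v_s\},\qquad Q_s=\{u_s,v_s\}.$$

Then add $a_{s-1}$ and $a_s$ to $P'_s$ if $s$ is even, and to $Q_s$ if $s$ is odd. The undefined nodes $a_0,a_{m+1},z_{m+2}$ are omitted. Let $\mathcal F$ be the family of these $r=3(m+1)$ sets. Each has at most four elements.

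Let $p_0=0$ and $p_s=(1-p_{s-1})/2$. For $s\ge1$ we have $\frac14\le p_s\le\frac12$ and $p_s-p_{s+1}=(-1)^{s+1}2^{-s-1}$. Put

$$\mu(P_s)=\mu(P'_s)=p_s,\qquad \mu(Q_s)=1-p_s .$$

The sets containing any one inner node have total $\mu$-value 1. The two sets containing $a_i$ are $Q_i,P'_{i+1}$ for odd $i$, and $P'_i,Q_{i+1}$ for even $i$. In both cases their total is $1-2^{-i-1}$.

Fix $M>0$. For each $F\in\mathcal F$, introduce a *hub* $h_F$ and a *partner* $g_F$. Join $h_F$

* to each inner node of $F$ by an edge of cost $2M$,
* to each $a_i\in F$ by an edge of cost $M$,
* to $g_F$ by an edge of cost $|F|M$.

The *gadget columns* are the sets $\{h_F\}\cup U$ with $\emptyset\ne U\subseteq F$, and the sets $\{h_F,g_F\}$. The cost of each is the sum of its edge costs. The *main columns* are $\{h_F\}\cup F$ and $\{h_F,g_F\}$.

Let $\lambda^*$ give these two columns the values $\mu(F)$ and $1-\mu(F)$. Both values are at least $\frac14$. Complete $\lambda^*$ to a solution of (1) with the singletons of the partners, the $a_i$ and the free nodes.

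Let $\pi^*$ equal $M$ on the inner nodes, $|F|M$ on $h_F$, and 0 elsewhere. Under $\pi^*$, every column used by $\lambda^*$ has reduced cost zero, so $\lambda^*$ has value $\pi^*(V)$. All remaining gadget columns and singletons have reduced cost at most $-M$. We call them *inferior*.

**Lemma 3.** *Suppose that a restricted master contains only singletons and gadget columns, and lacks some main column. Then, for every optimal dual solution, some gadget column has reduced cost at least $M/(16r)$.*

**Proof.** Let $\lambda$ and $\pi$ be optimal primal and dual solutions, with value $z$. Suppose that all gadget columns have reduced cost at most $\rho$, where $0\le\rho<M/(16r)$. Adding $\rho$ to $\pi$ at every hub $h_F$ gives a vector that is dual feasible for all singletons and gadget columns. Weak duality with $\lambda^*$ gives $z+r\rho\ge\pi^*(V)$.

Let $\theta$ be the total value that $\lambda$ puts on inferior columns. Evaluating $\lambda$ by its reduced costs under $\pi^*$ gives $z\le\pi^*(V)-M\theta$. Hence $\theta\le r\rho/M<\frac1{16}$.

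Let $\varepsilon(F)=\lambda_{\{h_F\}\cup F}-\mu(F)$, and put $\varepsilon(P_0)=0$. The rows of $u_s$, $v_s$ and $z_s$ show that each of

$$\varepsilon(P_s)+\varepsilon(Q_s),\qquad \varepsilon(P'_s)+\varepsilon(Q_s),\qquad \varepsilon(P_s)+\varepsilon(P'_s)+\varepsilon(P_{s-1})$$

lies in $[-\theta,0]$. The first minus the second plus the third gives $|2\varepsilon(P_s)+\varepsilon(P_{s-1})|\le2\theta$. By induction, $|\varepsilon(P_s)|\le2\theta$. The first two sums then give $|\varepsilon(Q_s)|\le3\theta$ and $|\varepsilon(P'_s)|\le3\theta$.

Thus $\{h_F\}\cup F$ has value at least $\frac14-3\theta>0$. By the row of $h_F$, the column $\{h_F,g_F\}$ has value at least $\frac14-4\theta>0$. So every main column is present, a contradiction. □

The *head* of an outer column is the node $a_i$ of largest index that it contains.

**Lemma 4.** *Suppose that a restricted master consists of the singletons, all main columns, any other gadget columns, and a family $\mathcal D$ of outer columns. Suppose that each member of $\mathcal D$ has a head and has cost at most $D$, where $0\le D<M/4$. Define $x_1,\dots,x_m$ in turn by*

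$$x_i=\max\Big\{0,\ \max\Big\{c(C)-\sum_{a_k\in C,\ k<i}x_k:\ C\in\mathcal D\text{ has head }a_i\Big\}\Big\}. \tag{3}$$

*Then the optimal dual solution is unique. It equals $x_i$ on $a_i$ and 0 on the free nodes, and it gives no gadget column a positive reduced cost.*

**Proof.** Clearly $0\le x_i\le D$. Set $\pi=\pi^*+y$, where $y(a_i)=x_i$, and $y=0$ on the free nodes, the hubs $h_F$ and the partners. On the inner nodes, choose $y$ so that $y(F)=0$ for all $F\in\mathcal F$.

Adding the equations of $P_s$ and $P'_s$ and subtracting that of $Q_s$ gives

$$2y(z_s)+y(z_{s+1})=\pm(x_{s-1}+x_s),$$

where undefined terms are zero. This determines $y(z_s)$ by downward induction and gives $|y(z_s)|\le2D$. The equations of $P_s$ and $P'_s$ then determine $y(u_s)$ and $y(v_s)$, each of absolute value at most $4D$. Thus $|y|<M$ everywhere, and $\pi\ge0$.

The reduced cost of $\{h_F\}\cup U$ is $\sum_{v\in U}(M-y(v))-|F|M$. It is zero for $U=F$ and negative for smaller $U$. The reduced cost of $\{h_F,g_F\}$ is zero. By (3), no member of $\mathcal D$ has positive reduced cost. Hence $\pi$ is dual feasible.

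For a primal solution, keep the values of $\lambda^*$ on the main columns and on the singletons of the partners. This leaves $d_i=2^{-i-1}$ in the row of $a_i$. For each $i$, choose the singleton $\{a_i\}$ if $x_i=0$, and otherwise a column attaining the maximum in (3). By Lemma 1 with $A=1$, the chosen columns fill these rows with positive values whose sum is less than $\frac12$. The rows of the free nodes are then completed by their singletons, again with positive values.

All columns used have reduced cost zero. Their equations determine the dual values, first on the partners and free nodes, then on the hubs and the $a_i$, and finally on the inner nodes. □

### 3.2. Min-cut clustering

**Theorem 5.** *For every $n\ge2$ there is an instance of MCC on a bipartite graph with $22n+9$ nodes, with capacity $4n+1$, positive integer weights, and integer costs at most $2000n^2$, that has the following properties.*

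(i) *The pricing problem can be solved with a linear number of arithmetic operations.*

(ii) *Every run of CG makes at least $2^{n+1}-2$ iterations, whichever optimal dual solutions and whichever clusters of maximum reduced cost are chosen.*

(iii) *In $2^{n+1}-2$ consecutive iterations of every run, the optimal dual solution is unique and the value of the restricted master strictly increases.*

**Proof.** Let $m=2n$, and call $\{a_{2j-1},a_{2j}\}$ *level $j$*. For each $i$, introduce a free node $q_i$, also called a hub. Join $q_i$ to $a_i$ by an edge of cost $2n$, and to every node of an earlier level by an edge of cost 1. Attach the gadget of Section 3.1 with $M=500n^2$. Since $r=6n+3$, there are $4n+3r=22n+9$ nodes.

Give all hubs weight $2n+1$, all partners weight $2n$, and all other nodes weight 1. Let $b=4n+1$.

Every edge joins a hub to a node that is not a hub, and no cluster contains two hubs. So a cluster consists of at most one star and some isolated nodes. Since $\pi\ge0$, Step 2 adds exactly one column, a star of maximum reduced cost.

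A hub fits in a cluster with all its neighbors of weight 1. A hub and a partner together fill the capacity. Hence the feasible stars are the gadget columns and the stars centered at the $q_i$, which are outer columns. The best star at a hub either uses its partner, or uses the neighbors of weight 1 whose edge cost exceeds their dual value. This proves (i).

Every outer star has a head and has cost at most $D=4n$. Moreover, $M/(16r)>D$. By Lemma 3, CG generates only gadget columns until all main columns are present. From then on Lemma 4 applies, and no further gadget column is generated.

Let $T\subseteq[n]$ be nonempty, and let $j=\max T$. For either node $a_i$ of level $j$, consider the star formed by $q_i$, $a_i$ and all nodes of the levels in $T\setminus\{j\}$. We call these two stars the *columns of $T$*. Each has cost

$$f(T)=2n+2|T|-2 .$$

Note that $\max f<2\min f$. Say that CG is in *state $S$* if all main columns are present and the outer columns present are exactly those of the sets $T\succ S$. When the gadget is completed, CG is in state $[n]$. We show that, in a state $S\ne\emptyset$, the next two iterations add the two columns of $S$. Let $j=\max S$.

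In state $S$, the two nodes of each level have equal dual values, and (3) reduces to (2). By Lemma 2, level $k$ has value 0 if $k\in S$, and value $f(S_k)\ge2n$ if $k\notin S$.

At a hub of a level $k\notin S$, every star has reduced cost at most $2n-2$. At a hub of a level $k\in S$, the unique best star is a column of $S_k$, with reduced cost $f(S_k)$. This is largest for $k=j$, where $S_j=S$. So CG adds one of the two columns of $S$. Let its head be $a_i$, and let $a_{i'}$ be the other node of level $j$.

We now compute the new dual solution from (3). The levels before $j$ are unchanged, $x_i=f(S)$, and $x_{i'}=0$. We claim that every node of a level $k>j$ has value 2, and use induction on $k$.

Consider a set $T\succ S$ with maximum $k$. If $T$ first differs from $S$ before $j$, its columns contain two nodes of value at least $2n$, and their terms in (3) are negative. Otherwise $T\cap[j]=S$. With $t=|T\setminus S|\ge1$, the term is

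$$f(T)-f(S)-4(t-1)=4-2t .$$

This is at most 2, with equality for $T=S\cup\{k\}$. The claim follows.

At $q_{i'}$, the unique best star is the second column of $S$, with reduced cost $f(S)$. At a hub of a later level, the best reduced cost is

$$(2n-2)+2(|S|-1)+1=f(S)-1 .$$

At $q_i$ it is at most $2|S|-2$, and at the hubs of earlier levels it is at most $f(S)-2$. So CG adds the second column of $S$ and enters the next state.

There are $2^n-1$ nonempty sets $S$, which proves (ii). In each of these iterations the optimal dual solution is unique by Lemma 4, and it is cut off by the new column. Hence the optimal value increases, which proves (iii). □

An instance with $N$ nodes has at most $2^N$ columns. The worst-case number of iterations of CG is therefore $2^{\Theta(N)}$.

**Corollary 6.** *Fix $\delta\in(0,1)$. There are arbitrarily large instances of MCC, with $N$ nodes and polynomially bounded integer data, such that in every run of CG the value of the restricted master after $\lfloor2^{N^{\delta/5}}\rfloor$ iterations is at most $N^{\delta-1}$ times the optimal value of MCC.*

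**Proof.** To the instance of Theorem 5 add $t=\lceil n^{4/\delta}\rceil$ disjoint edges of cost 1. Each joins a new node of weight $2n+1$ to a new node of weight $2n$. The new nodes are free. The new stars have reduced cost at most 1, so none is generated before state $\emptyset$ is reached.

Until then, the value of the restricted master is at most the total cost of the old edges, which is $O(n^3)$. The optimal value of MCC is at least $t$. Since $N=2t+22n+9$, the assertion holds for large $n$. □

The same bound applies to any partition assembled from the columns generated up to that point.

### 3.3. Approximate and multiple pricing

One may add columns that are not the best, and add several at once, as suggested in [9]. Call a procedure *$\alpha$-greedy* if it starts from the singletons, retains all its columns, and acts as follows in each iteration. It takes any optimal dual solution, and adds any nonempty set of columns whose reduced costs are positive and at least $1/\alpha$ times the maximum. It stops when no reduced cost is positive. Its choices may use complete knowledge of the instance.

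**Theorem 7.** *For all integers $n\ge1$ and $\alpha\ge2$, there is a set partitioning master with $O(n^2\log\alpha)$ nodes, integer costs of $O(n\log\alpha)$ bits, and a polynomially solvable pricing problem, on which every $\alpha$-greedy procedure makes at least $2^n-1$ iterations.*

**Proof.** Let $k$ be the least even integer with $\beta=2^k>\alpha$. Put $\Lambda=\beta^{n+1}$ and $s_j=k(n+1-j)+1$. Then $s_j$ is odd, and $2^{s_j-1}\beta^j=\Lambda$.

List the nodes $a_1,\dots,a_m$ level by level. Level $j$ consists, in this order, of

$$\xi_j,\quad y_{j,1},\ y'_{j,1},\ \dots,\ y_{j,s_j},\ y'_{j,s_j},\quad \eta_j,\quad \zeta_j .$$

Thus $m=O(n^2\log\alpha)$. Every node other than the $\xi_j$ is the head of exactly one outer column, called its *link*.

| Head | Other nodes of the link | Cost |
|---|---|---|
| $y_{j,1}$ or $y'_{j,1}$ | $\xi_j$ | $2\Lambda$ |
| $y_{j,s+1}$ or $y'_{j,s+1}$ | $y_{j,s},\ y'_{j,s}$ | $6\Lambda$ |
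| $\eta_j$ | $y_{j,s_j}$ | $2\Lambda$ |
| $\zeta_j$ | $\eta_j$ | $\Lambda$ |

Each nonempty $T\subseteq[n]$, with maximum $j$, has a *counter column* of cost $\beta^j$. It consists of $\xi_j$, the $\eta_i$ with $i\in T\setminus\{j\}$, and the $\zeta_i$ with $i\in[j]\setminus T$.

Put $D=6\Lambda$, and attach the gadget of Section 3.1 with $M=17r\alpha D$. The columns of the master are the singletons, gadget columns, links and counter columns. The best counter column with head $\xi_j$ is found by taking the smaller dual value of $\eta_i$ and $\zeta_i$ for each $i<j$. The other columns can be enumerated. So pricing is polynomial.

By Lemma 3, no outer column can be added until all main columns are present. Lemma 4 then applies. Suppose that the counter columns present are exactly those of the sets $T\succ S$, where $S\neq\emptyset$.

Define *target values* as follows. The nodes $(\xi_j,\eta_j,\zeta_j)$ have targets $(0,0,\Lambda)$ if $j\in S$, and $(\beta^j,\Lambda,0)$ if $j\notin S$. If $\xi_j$ has target $\tau$, then $y_{j,s}$ and $y'_{j,s}$ have target $2\Lambda+(-1)^s2^{s-1}\tau$. The following facts are immediate.

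(a) At the target values, every link has reduced cost zero. The target of its head is 0 or at least $\Lambda$.

(b) In the counter column of a set $T$ with maximum $j$, the targets of the nodes other than $\xi_j$ sum to 0 if $T=S_j$, and to at least $\Lambda$ otherwise.

Suppose first that the dual solution (3) differs from the targets, and consider the first node at which it does. By (b), this node is not a $\xi_j$, because the column of $S_j$ is present exactly when $j\notin S$. So it is the head of a link. That link is absent, since otherwise (3) would give the target value.

The dual value of the node is therefore 0 and its target is nonzero. By (a), its link has reduced cost at least $\Lambda$. Every counter column has reduced cost at most $\beta^n<\Lambda/\alpha$. Hence only links are added in this iteration.

Suppose next that the dual solution equals the targets. The columns of positive reduced cost are then those of the sets $S_j$ with $j\in S$, and their reduced costs are $\beta^j$. Since $\beta>\alpha$, only the column of $S$ can be added.

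Thus the procedure generates all $2^n-1$ counter columns, one at a time. □

Taking $\alpha=n^3$ with $n$ large makes $\alpha$ exceed the number of nodes. The theorem then covers rules that maximize reduced cost divided by the cardinality, or by the Euclidean norm, of a column.

## 4. Cutting stock

Rolls of length $L$ are to be cut into pieces of lengths $l_i$ with demands $d_i$. A *pattern* is a nonnegative integer vector $a$ with $\sum_i a_il_i\le L$. The master of Gilmore and Gomory [6] is

$$\text{Min}\ \sum_a\lambda_a,\qquad \sum_a a_i\lambda_a\ge d_i\quad\text{for all } i,\qquad\lambda\ge0 .$$

It is started with the *one-length patterns*, which cut $\lfloor L/l_i\rfloor$ pieces of a single length. For a dual solution $\pi$, patterns are ranked by $\pi a$, and a pattern is improving if $\pi a>1$. The demands will play the role of the gadget of Section 3.1. The difficulty now is that the whole counter must be encoded in one knapsack constraint.

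**Theorem 8.** *For every $n\ge2$ there is a cutting stock instance with $6n-1$ piece lengths, and integer data of $O(n^2\log n)$ bits each, for which the following hold when the method is started from the one-length patterns.*

(i) *Suppose that all columns are retained, and that each iteration reoptimizes the restricted master and adds the $p$ best patterns, where $1\le p\le2^n$. Then there are at least $2^n-1$ iterations. At the start of each of the first $2^n-1$, the optimal dual solution is unique, and the value of the restricted master exceeds the linear programming optimum by more than one roll.*

(ii) *The revised simplex method that enters a best pattern at every pivot makes at least $2^n-1$ pivots.*

**Proof.** There is a *base* piece, indexed by 0. The other pieces are $X_j,E_j,Y_j,Y'_j$ for $j\in[n]$, and $I_j,O_j$ for $j\in[n-1]$. Using the same symbols for their multiplicities in a pattern, and putting $I_n=0$, consider the $3n$ equations

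$$\begin{aligned}
&\textstyle\sum_k E_k=1,\\
&\textstyle I_j+O_j-\sum_{k>j}E_k=0, && j\in[n-1],\\
&X_j-2I_j-E_j=0, && j\in[n],\\
&\textstyle Y_j+Y'_j-\sum_kE_k=0, && j\in[n].
\end{aligned} \tag{4}$$

Their nonnegative integer solutions correspond to pairs $(S,W)$ of subsets of $[n]$ with $S\ne\emptyset$. The solution for $(S,W)$ uses $E_j$ and one $X_j$ for $j=\max S$. For each smaller $j$, it uses $I_j$ and two copies of $X_j$ if $j\in S$, and $O_j$ otherwise. For each $j\in[n]$, it uses $Y'_j$ if $j\in W$, and $Y_j$ otherwise.

Assign multipliers

$$\kappa(X_j)=\kappa(I_j)=\kappa(Y_j)=1,\quad \kappa(Y'_j)=2,\quad \kappa(O_j)=n+4,\quad \kappa(E_j)=2+(n+4)(n-j).$$

With $K=n(n+5)$, the multipliers of the solution $(S,W)$ sum to $K-(n+1)|S|+|W|$.

Number the equations (4) from 0, in the order written. Let $\Gamma_{ti}$ be the coefficient of piece $i$ in equation $t$, so that $|\Gamma_{ti}|\le2$. Put $Q=5K$ and $\sigma_i=\sum_t\Gamma_{ti}Q^t$. Then $0<|\sigma_i|<Q^{3n}$. Choose a prime $\Delta$ between $2Q^{3n}$ and $4Q^{3n}$, and set

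$$l_0=\Delta,\qquad l_i=\kappa(i)\Delta+\sigma_i\quad(i\ne0).$$

These lengths are distinct and exceed $\Delta/2$. For $i\ne0$, they are prime to $\Delta$. Let $L$ be the least positive multiple of $\prod_{i\ne0}l_i$ that is congruent to 1 modulo $\Delta$, and write $L=q\Delta+1$. Then $L>4(K\Delta+1)$.

Give $X_j$ the demand $2L\cdot3^{n-j}$, the base piece the demand $2Lq\cdot3^n$, and every other piece the demand $2L\cdot3^n$. All these numbers have $O(n^2\log n)$ bits.

*Patterns without waste.* Let $\ell(a)$ be the total length of the pieces in $a$ other than base pieces. The solution $(S,W)$ has total length

$$\big(K-(n+1)|S|+|W|\big)\Delta+1 .$$

Base pieces complete it to a pattern without waste, which we denote by $a(S,W)$.

Conversely, let $a$ have no waste, and suppose that $\ell(a)\le K\Delta+1$. Then $a$ has at most $2K$ pieces other than base pieces. So the residual $\rho_t$ of equation $t$ in (4) satisfies $|\rho_t|\le4K+1<Q$. The integer

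$$\sum_t\rho_tQ^t=\sum_{i\ne0}a_i\sigma_i-1$$

is divisible by $\Delta$ and has absolute value less than $\Delta$. Hence it is zero. Reducing modulo $Q$ repeatedly shows that every $\rho_t$ is zero. Thus $a$ is one of the patterns $a(S,W)$.

*Bases.* Call a basis *regular* if it consists of the one-length patterns of all pieces other than the $X_j$ and, for each $j$, either the one-length pattern of $X_j$ or a pattern $a(T,\emptyset)$ with $\max T=j$.

Every regular basis is feasible and nondegenerate. To see this, apply Lemma 1 with $A=2$ to the rows of the $X_j$, after scaling their one-length patterns to unit vectors. All the resulting values are positive. The patterns $a(T,\emptyset)$ have total value less than $L\cdot3^n$, so they leave a positive demand for each of the other pieces.

The dual solution of a regular basis has the form

$$\pi_0=\frac1q,\qquad \pi_{X_j}=\frac{l_{X_j}}L-\frac{x_j}{L-1},\qquad \pi_i=\frac{l_i}L\quad\text{for the other pieces}. \tag{5}$$

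Whenever all $x_j<1$, as will be the case, $\pi$ is positive and no surplus variable is improving. Define the *score* of a pattern $a$ to be $(L-1)(\pi a-1)$. If $a$ has waste $\omega$, its score is

$$1-\omega-\frac{\ell(a)}L-\sum_j a_{X_j}x_j . \tag{6}$$

Put $\gamma=1-(K\Delta+1)/L$ and $f(T)=\gamma+(n+1)|T|\Delta/L$. Then $\frac34<\gamma<f(T)<1$. If $j=\max T$, the score of $a(T,W)$ is

$$f(T)-\frac{|W|\Delta}L-x_j-2\sum_{i\in T\setminus\{j\}}x_i . \tag{7}$$

Let $B(S)$ be the regular basis that uses the one-length pattern of $X_j$ for $j\in S$, and $a(S_j,\emptyset)$ for $j\notin S$. By (6) and (7), its dual solution has $x_j=0$ for $j\in S$, and $x_j=f(S_j)$ for $j\notin S$.

*Pricing at $B(S)$.* Let $S\neq\emptyset$. Each of the $2^n$ patterns $a(S,W)$ has score at least $f(S)-n\Delta/L$, which exceeds $\gamma$. The best of them is $a(S,\emptyset)$. Every other pattern has a smaller score than all of these, as the following cases show.

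* A pattern with waste has score at most 0.
* A pattern without waste that does not satisfy (4) has $\ell(a)>K\Delta+1$, and hence score less than $\gamma$.
* A pattern $a(T,W)$ with $T\not\subseteq S$ has score less than $\frac14$.
* A pattern $a(T,W)$ with $T\subsetneq S$ has score at most $f(S)-(n+1)\Delta/L$.

*Proof of* (i). Suppose that the generated patterns include $a(T,\emptyset)$ for every $T\succ S$, and are all of the form $a(T,W)$ with $T\succ S$. This holds initially with $S=[n]$.

By Lemma 2, (6) and (7), the dual solution of $B(S)$ is feasible for the restricted master. Since $B(S)$ is nondegenerate, it is the unique optimal dual solution. The $p$ best patterns are of the form $a(S,W)$ and include $a(S,\emptyset)$. So the hypothesis passes to the next set in the order, and there are at least $2^n-1$ iterations.

The last of these iterations goes from $B(\{n\})$ to $B(\emptyset)$. It changes only $x_n$, and lowers the value by $2Lf(\{n\})/(L-1)>1$. Since the values never increase, each earlier value exceeds the optimum by more than 1.

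*Proof of* (ii). The initial basis is $B([n])$. At $B(S)$, the pattern $a(S,\emptyset)$ enters. Let $j=\max S$. Exchanging the entering pattern for the one-length pattern of $X_j$ gives a regular basis. That basis is feasible and nondegenerate, so it is the result of the ratio test.

Now $x_j=f(S)$. For each $k>j$, the basic pattern $a(S\cup\{k\},\emptyset)$ forces

$$x_k=f(S\cup\{k\})-2f(S)<-\tfrac12 .$$

This value does not depend on $k$. Since $l_{X_k}<2\Delta$ and $L>4\Delta$, (5) shows that each such piece has a ratio $\pi_{X_k}/l_{X_k}$ greater than $1/(L-1)$. All other pieces have ratio at most $1/(L-1)$.

The shortest $X_k$ with $x_k<0$ therefore has the strictly largest ratio. Its one-length pattern has no waste, so it is the unique best pattern. By regularity again, it replaces $a(S\cup\{k\},\emptyset)$. This sets $x_k=0$ and changes no other dual value.

After $n-j$ such pivots the basis is $B(S')$, where $S'=(S\setminus\{j\})\cup\{j+1,\dots,n\}$. This is the set that follows $S$ in the order. Hence the method visits all $2^n$ bases $B(S)$. □

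## 5. Issues in column generation

The slow runs of Theorems 5 and 8 pass through exponentially many nondegenerate bases. In them, a large reduced cost is a poor guide to progress, because the favored column can often enter only at a level that is exponentially small compared with the others. In Theorem 5 this ill-conditioning arises entirely from the 0–1 matrix of the master, since the data are small.

A trust region helps only if it binds. By (5), the dual solutions of the first $2^n-1$ iterations in Theorem 8(i) agree with one another in every coordinate to within a factor $1\pm2^{-n}$. A box [14] of at least that relative width, centered at any of them, leaves these iterations unchanged.

Our bounds concern the stated starting columns, and pricing at a dual solution that is optimal for the restricted master (in Theorem 8(ii), at the dual solution of the current basis). They do not cover methods that price at other points, such as dual smoothing [17]. Some restriction of this kind is necessary, in view of the ellipsoid method.

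Two cases remain open. Theorem 7 is proved for general set partitioning masters, and we do not know whether it holds for MCC itself. Theorem 5 does not cover the variant in Section 4.2 of [9], which solves a separate subproblem for each distinguished node in every iteration.
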